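# The nucleolus of minimum cost spanning tree games on planar networks, and a dichotomy for minor-closed classes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Computing the nucleolus of a minimum cost spanning tree game is NP-hard in general. We show that it takes strongly polynomial time when the links between customers form a planar graph, even if every customer may also be joined directly to the supplier. More generally, on a minor-closed class of link graphs the problem is strongly polynomial if the class omits some apex graph, and NP-hard otherwise. The same boundary holds for testing core membership and for the monotonic cover of the game. The algorithm searches an exponentially large characterization set along separators made of a few chains of an optimal tree. In contrast, we prove that the nucleolus is NP-hard to compute for complete networks with Euclidean costs in the plane.

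**Key words:** Cooperative game, nucleolus, characterization set, minimum cost spanning tree games, planar graphs, strongly polynomial algorithms

## 1. Introduction

In a minimum cost spanning tree (MCST) game, $n$ customers share the cost of being connected to a supplier. The core of such a game is never empty (Bird [1976], Granot and Huberman [1981]), but it is hard to work with. Faigle, Kern, Fekete and Hochstättler [1997] proved that testing core membership is coNP-complete. Faigle, Kern and Kuipers [1998] proved that computing the nucleolus is NP-hard, and Faigle, Kern and Paulusma [2000] did the same for the least core. The classical efficient algorithms concern very thin networks: chains (Littlechild [1974]) and trees (Megiddo [1978], Granot, Maschler, Owen and Zhu [1996]).

Granot, Granot and Zhu [1998] explained such algorithms through *characterization sets*, that is, families of coalitions which by themselves determine the nucleolus. They showed that the nucleolus is computable in strongly polynomial time whenever a characterization set can be listed in polynomial time. For MCST games their set, which goes back to Granot and Huberman [1984], is the family $\mathscr L$ of coalitions whose complements are connected in an optimal tree. This family is small when the optimal tree is a chain, and exponentially large in general.

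Another approach assumes that a coalition of minimum excess can be found efficiently (Faigle, Kern and Kuipers [2001], Könemann and Toth [2020]). It covers networks of bounded treewidth. Its hypothesis fails on planar networks, where minimizing the excess contains the Steiner tree problem.

In this paper we show that $\mathscr L$ can often be searched without being listed. The complement of a coalition in $\mathscr L$ meets each chain of the optimal tree in an interval. Hence a separator made of a few chains sees only polynomially many patterns, however many nodes it has. Call a pair of customers a *link* if joining them is cheaper than joining one of the two to the supplier. A graph is *apex* if deleting some node makes it planar. We obtain the following results.

1. If the graph of links is planar, the nucleolus can be computed in strongly polynomial time, with $O(n^7)$ operations (Theorem 5.2).
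2. On a minor-closed class of link graphs, the nucleolus and core membership are strongly polynomial if the class omits an apex graph. Otherwise they are NP-hard and coNP-hard, respectively (Theorem 6.2).
3. For customers in the Euclidean plane, with all pairs available at their distance, the nucleolus is NP-hard to compute (Theorem 6.3).

The first two results also hold for the monotonic cover, in which a coalition may route through other customers. There, even the cost of a single coalition is NP-hard to compute on planar networks. Both algorithmic results follow from one theorem on a width parameter of the optimal tree (Theorem 4.4), whose simplest case is the chain of Granot, Granot and Zhu.

Dvořák, Kakatelis and Knop [2026] study the problem of finding a violated core constraint. They prove it NP-hard on graphs that are two node deletions away from planar, and their Theorem 3 asserts NP-hardness on planar graphs. The planar problem is indeed NP-hard if the given vector need not distribute exactly the cost of the grand coalition. For vectors that do, which are the only candidates for the core, we prove that it is polynomial. Remark 5.3 explains the difference.

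The paper is organized as follows. Section 2 expresses $\mathscr L$ in coordinates adapted to the optimal tree. Section 3 reduces the nucleolus to a search over $\mathscr L$, and Section 4 carries out that search. Section 5 treats classes of networks to which the method applies, and Section 6 contains the hardness results.

## 2. The characterization set in tree coordinates

Let $N=\{1,\dots,n\}$ be the set of customers, let $0$ be the supplier, and put $V=N\cup\{0\}$. Each pair $ij$ of nodes has a cost $c_{ij}\ge0$. Costs are rational, except in Section 6.2. For $S\subseteq N$, let $c(S)$ be the least cost of a spanning tree on $S\cup\{0\}$. The MCST game is $\Gamma=(N;c)$. Its *monotonic cover* is $\bar\Gamma=(N;\bar c)$, where $\bar c(S)=\min_{U\supseteq S}c(U)$.

We write $x(S)=\sum_{i\in S}x_i$, and call $x$ *efficient* if $x(N)=c(N)$. The excess of $S$ in $\Gamma$ is $e(S,x)=c(S)-x(S)$. The *core* consists of the efficient vectors whose excesses are all nonnegative. The *nucleolus* is the efficient, individually rational vector whose excesses, sorted increasingly, are lexicographically largest. It belongs to the core whenever the core is nonempty (Schmeidler [1969]). The same definitions apply to $\bar\Gamma$.

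The *link graph* $H$ has node set $N$, and its edges are the pairs with $c_{ij}<\max\{c_{0i},c_{0j}\}$. Any other edge $ij$ of a spanning tree can be replaced, at no extra cost, by $0i$ or $0j$. Thus only links and supplier edges are ever needed. If a sparse network is completed by giving all missing edges a common prohibitive cost, then $H$ is a subgraph of that network.

Fix a minimum cost spanning tree $T$ on $V$, rooted at $0$. For $v\in N$, let

- $p(v)$ be the parent of $v$, and $t_v=c_{vp(v)}$;
- $\mathrm{ch}(v)$ be the set of children of $v$;
- $D_v$ be the set of descendants of $v$, including $v$.

Put $N_0=\mathrm{ch}(0)$. A *chain* is a set of nodes any two of which are comparable under ancestry. An *antichain* is a set in which no two are comparable.

A *pair* $(r,A)$ consists of a customer $r$ and an antichain $A\subseteq D_r\setminus\{r\}$, possibly empty. Put

$$R(r,A)=D_r\setminus\bigcup_{a\in A}D_a,\qquad S(r,A)=N\setminus R(r,A).$$

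The sets $R(r,A)$ are exactly the nonempty subsets of $N$ that are connected in $T$. So $\mathscr L$ consists of $N$ and the coalitions $S(r,A)$.

The *tree coordinates* of $x$ are $y_v=x(D_v)-t(D_v)$. They determine $x$ through $x_v=t_v+y_v-y(\mathrm{ch}(v))$, and $x$ is efficient if and only if $y(N_0)=0$. Define $g(r,A)=c(S(r,A))-t(S(r,A))$. For efficient $x$,

$$e(S(r,A),x)=y_r-y(A)+g(r,A).\tag{1}$$

Let $m(r,A)$ be the least cost of a spanning tree in the *shrunken network*. This network is obtained by deleting $R(r,A)$, shrinking each $D_a$, $a\in A$, to a node $a$, and shrinking $V\setminus D_r$ to the node $0$.

**Lemma 2.1.** *Every coalition $S$ has an optimal tree that contains all edges of $T$ with both ends in $S\cup\{0\}$. Moreover, $g(r,A)=m(r,A)-t(A)\ge0$ and $g(r,\emptyset)=0$.*

*Proof.* Break ties between costs in favour of $T$. Each edge of $T$ is then the unique cheapest edge across some cut, and it remains so in every induced subnetwork containing it. This gives the first assertion, and with it the formula for $g$. Adding the edges $vp(v)$, $v\notin S$, to a tree for $S$ gives a spanning tree on $V$. Hence $c(S)\ge t(S)$. ■

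The next lemma is due to Granot and Huberman [1984]. Since everything rests on it, we include a proof. We use the following theorem of Greene and Magnanti [1975]. If $B,B'$ are bases of a matroid and $B\setminus B'$ is partitioned into $X_1,\dots,X_k$, then $B'\setminus B$ can be partitioned into $Y_1,\dots,Y_k$ so that every $(B\setminus X_i)\cup Y_i$ is a base.

**Lemma 2.2.** *Let $R_1,\dots,R_k$ be the components of $N\setminus S$ in $T$. If $x$ is efficient, then $e(S,x)\ge\sum_i e(N\setminus R_i,x)$.*

*Proof.* Take a tree for $S$ as in Lemma 2.1, and add the edges $vp(v)$, $v\in N\setminus S$. Call the resulting spanning tree $T'$. The edges of $T\setminus T'$ are the edges $ap(a)$ with $a\in S$ and $p(a)\in N\setminus S$. Let $X_i$ consist of those with $p(a)\in R_i$.

Partition $T'\setminus T$ into sets $Y_i$ such that each $(T\setminus X_i)\cup Y_i$ is a spanning tree. No edge of $Y_i$ meets $R_i$, so $R_i$ hangs from this tree by a single edge. Removing $R_i$ gives

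$$c(N\setminus R_i)\le c(N)-c(X_i)+c(Y_i)-t(R_i),$$

where $c(X_i)$ and $c(Y_i)$ denote total edge costs. Since $c(S)=t(S)-\sum_i c(X_i)+\sum_i c(Y_i)$, summation gives

$$\sum_i\bigl(c(N\setminus R_i)-c(N)\bigr)\le c(S)-c(N).$$

Add $\sum_i x(R_i)$ to both sides and use $x(N)=c(N)$. ■

We treat $\Gamma$ and $\bar\Gamma$ together. Fix one of them, and let $e^*$ denote its excess. For $\Gamma$, put $g^*=g$. For $\bar\Gamma$, put

$$g^*(v,\mathrm{ch}(v))=\min\{g(v,\mathrm{ch}(v)),\,t_v\},$$

and $g^*=g$ on all other pairs. In both cases $g^*\ge0$ and $g^*(r,\emptyset)=0$. Define

$$f(r,A;y)=y_r-y(A)+g^*(r,A).$$

Note that $S(v,\mathrm{ch}(v))=N\setminus\{v\}$ and $\bar c(N\setminus\{v\})=\min\{c(N\setminus\{v\}),c(N)\}$. So for efficient $x$, (1) gives

$$e^*(S(r,A),x)\le f(r,A;y)\le e(S(r,A),x).\tag{2}$$

For $\bar\Gamma$ we also have $f(v,\mathrm{ch}(v);y)\le x_v$.

**Definition 2.3.** *Let $K\subseteq N$. A pair $(r,A)$ is $K$-free if $\{r\}\cup A\not\subseteq K$. If $N_0\subseteq K$, a coalition $S$ is $K$-free if, for some $v\in N\setminus K$, exactly one of $v$ and $p(v)$ belongs to $S$.*

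For $N_0\subseteq K$, the coalition $S(r,A)$ is $K$-free exactly when $(r,A)$ is. If $S$ is not $K$-free, then $x(S)$ depends only on the coordinates $y_v$, $v\in K$.

**Lemma 2.4.** *Let $N_0\subseteq K$, let $\varepsilon\ge0$, and let $x$ be efficient. Suppose that $f\ge0$ on all pairs and $f\ge\varepsilon$ on all $K$-free pairs. Then $e^*(S,x)\ge0$ for all $S$, and $e^*(S,x)\ge\varepsilon$ for all $K$-free $S$.*

*Proof.* If $S$ is $K$-free, so is $N\setminus R_i$ for some component $R_i$ of $N\setminus S$. Thus (2) and Lemma 2.2 prove both assertions with $e$ in place of $e^*$. This settles the case of $\Gamma$.

For $\bar\Gamma$, choose $U\supseteq S$ with $\bar c(S)=c(U)$. Then $e^*(S,x)=e(U,x)+x(U\setminus S)$, and all terms on the right are nonnegative. Let $S$ be $K$-free. If $U$ is $K$-free too, then $e(U,x)\ge\varepsilon$. Otherwise some $u\in U\setminus S$ is an end of an edge $vp(v)$ with $v\notin K$. Then $(u,\mathrm{ch}(u))$ is $K$-free, so $x_u\ge\varepsilon$. ■

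By (2) and Lemma 2.4, the core is described by

$$y(N_0)=0,\qquad f(r,A;y)\ge0\quad\text{for all pairs }(r,A).\tag{3}$$

It contains $y=0$, which is Bird's allocation. The pairs $(v,\emptyset)$ show that $y\ge0$ on the core, so $y$ vanishes there on $N_0$. The constraint of the coalition $D_v$ gives $y_v\le c_{0v}$.

## 3. A sequential process for the nucleolus

In each inequality of (3), one coordinate is bounded below in terms of coordinates further down the tree. This allows the usual sequence of linear programs to be replaced by a recursion. Processes of this kind were used for explicitly listed coalitions by Megiddo [1978] and by Kuipers, Solymosi and Aarts [2000]. Ours has access to $\mathscr L$ only through the following problem.

**SEARCH$(r,y,K)$.** Among the antichains $A$ for which $(r,A)$ is a $K$-free pair, find one that maximizes $y(A)-g^*(r,A)$, and return it with $g^*(r,A)$. If there is none, report this.

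Let $\nu$ be the nucleolus in tree coordinates. Suppose that $\nu$ is known on a set $K$ with $N_0\subseteq K\ne N$. For real $\varepsilon$, define $z(\varepsilon)$ from the leaves upward by

$$z_v(\varepsilon)=\begin{cases}\nu_v,&v\in K,\\[2pt] \varepsilon+\max_A\Bigl(\sum_{a\in A}z_a(\varepsilon)-g^*(v,A)\Bigr),&v\notin K.\end{cases}$$

Further, let

$$\varphi(\varepsilon)=\max\Bigl\{\varepsilon+\sum_{a\in A}z_a(\varepsilon)-g^*(r,A)-\nu_r:\ r\in K,\ (r,A)\text{ is }K\text{-free}\Bigr\}.$$

The last maximum is over a nonempty set, since every $v\notin K$ has an ancestor in $N_0$.

By induction, for $v\notin K$ the function $z_v$ is a maximum of finitely many affine functions with integer slopes between $1$ and $|D_v|$. Hence $\varphi$ is a maximum of finitely many affine functions with integer slopes between $2$ and $n$. In particular, it has a unique zero $\varepsilon^*$.

**Lemma 3.1.** *The least value of $f(r,A;\nu)$ over the $K$-free pairs is $\varepsilon^*$, and $z(\varepsilon^*)\le\nu$. If $(r,A)$ attains the maximum in $\varphi(\varepsilon^*)$, then $\nu_a=z_a(\varepsilon^*)$ for all $a\in A$.*

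*Proof.* Call that least value $\delta$. It is nonnegative by (3). Induction from the leaves gives $z(\delta)\le\nu$. Therefore $\varphi(\delta)\le0$, and so $\delta\le\varepsilon^*$.

Suppose that $\delta<\varepsilon^*$, and put $z=z(\varepsilon^*)$. This vector agrees with $\nu$ on $K$, so it is efficient. It satisfies $f\ge\varepsilon^*$ on the $K$-free pairs, and on the other pairs $f$ has the same nonnegative values as at $\nu$. By Lemma 2.4, $z$ is in the core and every $K$-free coalition has excess at least $\varepsilon^*$ at $z$.

By (2), some $K$-free coalition has excess at most $\delta$ at $\nu$. All coalitions that are not $K$-free have the same excess at $z$ as at $\nu$. The sorted excess vector of $z$ is therefore lexicographically larger than that of $\nu$, a contradiction.

Thus $\delta=\varepsilon^*$ and $z\le\nu$. For a maximizing pair,

$$\nu_r=\varepsilon^*+z(A)-g^*(r,A)\le\varepsilon^*+\nu(A)-g^*(r,A)\le\nu_r.$$

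So $z$ and $\nu$ agree on $A$. ■

**Algorithm 3.2.**

**Step 0.** Set $K=N_0$, and $\nu_v=0$ for $v\in K$.

**Step 1.** While $K\ne N$, do the following.

- Find $\varepsilon^*$ by Newton's method, starting at $\varepsilon=0$.
- Take a pair $(r,A)$ attaining the maximum in $\varphi(\varepsilon^*)$. Set $\nu_a=z_a(\varepsilon^*)$ for $a\in A$, and add $A$ to $K$.

**Step 2.** Output $x_v=t_v+\nu_v-\nu(\mathrm{ch}(v))$ for $v\in N$.

**Theorem 3.3.** *Algorithm 3.2 computes the nucleolus with $O(n^3)$ calls to SEARCH and $O(n^4)$ further arithmetic operations. All numbers have size polynomial in the size of the input. Core membership can be tested with $n$ calls.*

*Proof.* Correctness follows from Lemma 3.1. Each round enlarges $K$, so there are at most $n$ rounds.

One evaluation of $\varphi(\varepsilon)$ takes $n$ calls, made from the leaves upward. Substituting the maximizing antichains into the recursion gives an affine function $\psi\le\varphi$ with $\psi(\varepsilon)=\varphi(\varepsilon)$. The next iterate is the zero of $\psi$. Thus $\varphi\ge0$ at every iterate after the first.

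Suppose that $\varphi>0$ at two consecutive iterates $\varepsilon>\varepsilon'$, with affine functions $\psi$ and $\psi'$. Then $\psi'(\varepsilon')>0=\psi(\varepsilon')$ and $\psi'(\varepsilon)\le\psi(\varepsilon)$. So $\psi'$ has a smaller slope than $\psi$. The slopes are integers between $2$ and $n$, so a round takes at most $n+1$ evaluations.

Scale the costs to integers, and let $C$ be the largest. The constant term of $\psi$ is a signed sum of $O(n)$ values of $g^*$ and known values of $\nu$. It is therefore $O(n^2C)$ in absolute value. If the known values have a common denominator $q$, then each iterate has a denominator $q\sigma$ with $\sigma\le n$. So the common denominator grows by a factor of at most $n$ per round, and never exceeds $n^n$.

To test (3), check efficiency and call SEARCH$(r,y,\emptyset)$ for each $r$. ■

## 4. Chain width and polynomial computability of the nucleolus

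Recall that a *tree decomposition* of a graph assigns a set of nodes, called a *bag*, to each vertex of some tree. Every edge must lie in a bag, and the bags containing any given node must form a nonempty subtree.

**Definition 4.1.** *The chain width of a graph with a rooted spanning tree is the least $w$ such that the graph has a tree decomposition in which every bag is covered by $w$ chains of the spanning tree.*

From now until the end of Section 5, we choose $T$ to consist of links and supplier edges. The *chain width of the game*, with respect to $T$, is the largest chain width of the graphs $H[D_\rho]$, $\rho\in N_0$, with their spanning trees $T[D_\rho]$.

For a node set $Z$, write $\mathrm{anc}(Z)$ for the set of ancestors of its members, the members included. A set is covered by $w$ chains exactly when it lies in $\mathrm{anc}(Z)$ for some $Z$ with $|Z|\le w$.

**Lemma 4.2.** *Let a graph $G$ on at most $n$ nodes, with a rooted spanning tree, have chain width at most $w$. In time $n^{O(w)}$ one can find a tree decomposition with at most $n$ bags, each covered by $3w+3$ chains.*

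*Proof.* We adapt the usual separator recursion. For every node set $P$, every tree decomposition has a bag whose removal leaves at most $|P|/2$ nodes of $P$ in each component (Robertson and Seymour [1986]). Hence some $\mathrm{anc}(Z)$ with $|Z|\le w$ has this property, and $Z$ can be found by enumeration.

A call of the recursion receives a connected set $C$ and a set $P$ with $|P|\le2w+2$ and $\partial C\subseteq\mathrm{anc}(P)$. Here $\partial C$ is the set of neighbours of $C$ outside $C$. Initially, $C$ is the whole node set and $P=\emptyset$.

Find $Z$ for $P$ as above, and obtain $Z'$ by adding to $Z$ any node of $C$. Create the bag $\partial C\cup(C\cap\mathrm{anc}(Z'))$. It lies in $\mathrm{anc}(P\cup Z')$, so $3w+3$ chains cover it.

For each component $C'$ of $G[C\setminus\mathrm{anc}(Z')]$, let $\hat C$ be the component of $G-\mathrm{anc}(Z)$ that contains it. Put $P'=Z'\cup(P\cap\hat C)$, so that $|P'|\le2w+2$. A node $v\in\partial C'\setminus\mathrm{anc}(Z')$ lies in both $\partial C$ and $\hat C$. It is thus an ancestor of some $u\in P$. The tree path from $v$ down to $u$ avoids $\mathrm{anc}(Z)$, so $u\in\hat C$. Hence $\partial C'\subseteq\mathrm{anc}(P')$.

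Recur on $(C',P')$, and attach the resulting bag to the present one. Both contain $\partial C'$, so we obtain a tree decomposition. Each call removes a node from further consideration, so there are at most $n$ calls. ■

The following lemma is the main step. Its bags may contain almost all the customers. The point is that the antichain $A$ has only a few members in each bag, and these determine how the coalition meets the entire bag.

**Lemma 4.3.** *Fix $k$. Suppose that each $H[D_\rho]$, $\rho\in N_0$, is given with a tree decomposition having $O(n)$ bags, each covered by $k$ chains. Then SEARCH can be solved with $O(n^k(n+|E(H)|))$ elementary operations. The only operations on costs and coordinates are additions, subtractions and comparisons.*

*Proof.* It suffices to solve the problem with $g$ in place of $g^*$. For $\bar\Gamma$ we then compare the answer with the single candidate $A=\mathrm{ch}(r)$, of value $y(A)-t_r$, if that pair is $K$-free.

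*The decomposition.* Intersect the bags with $D_r$, and then add to each bag all ancestors in $D_r$ of its nodes. A node $v$ now lies in exactly those bags that met the connected set $D_v$. So we have a tree decomposition of $H[D_r]$ whose bags are covered by $k$ chains and are closed under taking ancestors in $D_r$.

Root the decomposition, and write $B_s$ for the bag at vertex $s$. By duplicating bags and inserting intersections of adjacent bags, we may assume the following. There are $O(n)$ vertices. Each vertex $s$ has either a single child whose bag contains $B_s$, or at most two children whose bags are contained in $B_s$.

Let $E$ consist of the links inside $D_r$, together with an edge $v0$ for each $v\in D_r$. The cost of $v0$ is the least cost of joining $v$ to $V\setminus D_r$. Assign each edge of $E$ to one vertex whose bag contains its ends other than $0$.

*Solutions.* Given a pair $(r,A)$, say that the nodes of $D_a$, $a\in A$, have *head* $a$, and that $0$ has head $0$. Other nodes have no head. Suppose that all ends of the edges in $F\subseteq E$ have heads. Replacing ends by heads gives a multigraph $M(A,F)$ on $A\cup\{0\}$. Define the *value* of $(A,F)$ as $y(A)+t(A)-c(F)$.

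Edges between customers that are not links are unnecessary in the shrunken network, by the replacement argument of Section 2. So by Lemma 2.1, the largest value for which $M(A,F)$ is connected equals $y(A)-g(r,A)$.

Let $V_s$ be the union of the bags at or below $s$, and let $E_s$ be the set of edges assigned there. A *partial solution at $s$* is such an $(A,F)$ with $A\subseteq V_s$ and $F\subseteq E_s$, in which every component of $M(A,F)$ meets $(A\cap B_s)\cup\{0\}$. Its *signature* consists of

- the set $A\cap B_s$;
- the partition of $(A\cap B_s)\cup\{0\}$ induced by the components;
- one bit recording whether $A\subseteq K$.

Since $A$ is an antichain, $|A\cap B_s|\le k$. There are thus $O(n^k)$ signatures. For each we store a partial solution of largest value.

*The recursion.* Let $s_i$ range over the children of $s$. Choose an antichain $A_0\subseteq B_s\setminus\{r\}$, and a set $F_0$ of edges assigned to $s$ whose ends have heads under $A_0$. Choose partial solutions $(A_i,F_i)$ at the $s_i$ such that $A_i$ and $A_0$ agree on $B_s\cap B_{s_i}$. Let $A$ and $F$ be the unions.

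The sets $B_s$ and $V_{s_i}$ overlap only inside the sets $B_s\cap B_{s_i}$. Hence $A\cap B_s=A_0$ and $A\cap V_{s_i}=A_i$. All these sets are closed under taking ancestors. It follows that $A$ is an antichain, and that the heads of their nodes are unchanged in the union.

The multigraphs being united share only nodes recorded in the signatures. So $A_0$, $F_0$ and the children's signatures determine whether $(A,F)$ is a partial solution at $s$, and they determine its signature. Its value is the sum of the values of the parts, with shared nodes counted once.

Conversely, every partial solution at $s$ arises in this way from its restrictions. Indeed, suppose that the restriction to $V_{s_i}$ and $E_{s_i}$ had a component avoiding $B_{s_i}\cup\{0\}$. The nodes of that component would lie in no bag outside the subtree of $s_i$. The head of a node in a bag lies in the same bag, so no edge outside $E_{s_i}$ could reach the component. It would then be a component of $M(A,F)$ avoiding $B_s\cup\{0\}$, which is impossible.

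The table at $s$ can therefore be computed from the tables of its children. If the single child has the larger bag, its signature determines $A_0$. Otherwise $A_0$ determines the children's signatures up to a bounded number of choices. In $F_0$ we need consider only the cheapest assigned edge between each two of the at most $k+1$ heads. Thus $s$ takes $O(n^k(1+d_s))$ operations, where $d_s$ is the number of edges assigned to it.

At the root, take the best entry whose partition has a single class. If $r\in K$, require also that $A\not\subseteq K$. ■

Theorem 3.3 and Lemmas 4.2 and 4.3 give:

**Theorem 4.4.** *Fix $w$. Given an MCST game and an optimal tree with respect to which its chain width is at most $w$, the nucleoli of $\Gamma$ and $\bar\Gamma$ can be computed, and membership in their cores can be tested, in strongly polynomial time. The number of operations is $n^{O(w)}$.*

**Remark 4.5.** The membership test returns a violated inequality when there is one. So under the hypothesis of Theorem 4.4, linear programs over the core can be solved in polynomial time (Grötschel, Lovász and Schrijver [1988]). An example is maximizing the smallest cost share, which is NP-hard on general networks (Gangam, Garg, Shahkar and Vazirani [2024]).

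## 5. Examples

### 5.1. Chains and thin networks

If each $T[D_\rho]$ has at most $w$ leaves, a single bag shows that the chain width is at most $w$, whatever the links are. For $w=1$ this includes the polynomial case of Granot, Granot and Zhu [1998]. The chain width is also at most the treewidth of $H$ plus one. In the examples below, both the number of leaves and the treewidth are unbounded, and $\mathscr L$ can be exponentially large.

### 5.2. Planar networks and networks on surfaces

The next construction descends from Lipton and Tarjan [1979] and Eppstein [2000]. We follow Dujmović, Morin and Wood [2017, Theorem 12], who state it for breadth-first trees. We need it for an arbitrary spanning tree.

**Lemma 5.1.** *A connected graph of Euler genus $\gamma$ has chain width at most $2\gamma+3$ with respect to every rooted spanning tree.*

*Proof.* Assume that the graph has an edge, and take a cellular embedding of Euler genus $\gamma$. Put a new node in each face, join it to all corners of the face, and attach it to the spanning tree as a leaf. All faces are now triangles. The new nodes can be deleted from the bags at the end.

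The duals of the non-tree edges connect all faces. Choose a spanning tree $T^*$ of the dual among them. By Euler's formula, exactly $\gamma$ non-tree edges are left over. Let $Z$ be the set of their ends. To a face with corners $a,b,d$ assign the bag $\mathrm{anc}(Z\cup\{a,b,d\})$.

Every edge lies in a bag. A node $v\in\mathrm{anc}(Z)$ lies in all bags, and so does the root. Any other node $v$ lies in the bags of exactly those faces that touch $D_v$. Walk closely around the subtree on $D_v$, from one side of the edge $vp(v)$ to the other. The walk visits precisely these faces, and it crosses only edges whose duals are in $T^*$. So these faces form a subtree of $T^*$. ■

For planar graphs this decomposition is easily constructed and has $O(n)$ bags. Lemma 4.3 then applies with $k=3$ and $|E(H)|=O(n)$, so one call to SEARCH takes $O(n^4)$ operations.

**Theorem 5.2.** *If the link graph is planar, the nucleoli of $\Gamma$ and $\bar\Gamma$ can be computed in strongly polynomial time with $O(n^7)$ operations. Core membership can be tested with $O(n^5)$ operations.*

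**Remark 5.3.** Efficiency is essential here. On a planar network, give the terminals of a Steiner tree instance large payments and all other customers none. Join the supplier to one terminal at a suitable cost. Deciding whether some $S$ has $x(S)>c(S)$ is then the Steiner tree problem. Such a vector need not satisfy $x(N)=c(N)$, and without this equation Lemma 2.2 fails. Unless P = NP, Theorem 5.2 shows that the planar hardness asserted by Dvořák, Kakatelis and Knop [2026] can hold only when inefficient vectors are admitted.

### 5.3. Networks excluding an apex graph

We use the structure theorem of Dvořák and Thomas [2014, Theorem 12], specialized to apex graphs.

**Theorem 5.4** (Dvořák and Thomas). *For every apex graph $J$ there is a $k$ such that every graph with no $J$ minor is a clique-sum of pieces $Q$ of the following form. There is a set $Y$ of at most $k$ nodes with $Q-Y=Q_0\cup Q_1\cup\dots\cup Q_s$, $s\le k$, such that:*

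*(i) $Q_0$ is embedded in a surface of Euler genus at most $k$.*

*(ii) The vortices $Q_1,\dots,Q_s$ are pairwise disjoint. Each meets $Q_0$ in its boundary nodes $u_1,\dots,u_m$, which lie in this order on the boundary of a disc. The discs are pairwise disjoint and otherwise avoid $Q_0$.*

*(iii) Each vortex has a path decomposition with bags $W(u_1),\dots,W(u_m)$ of size at most $k$, where $u_j\in W(u_j)$.*

*(iv) Every neighbour of a node of $Y$ lies in $Y$ or in a vortex.*

The following argument parallels the treatment of breadth-first layerings by Dujmović, Morin and Wood [2017].

**Proposition 5.5.** *For every apex graph $J$ there is a $w$ such that every connected graph with no $J$ minor has chain width at most $w$ with respect to every rooted spanning tree.*

*Proof.* Let $G$ be the graph and $T$ the tree. It suffices to find, for each piece $Q$, a tree decomposition whose bags are covered by boundedly many chains of $T$. Every clique of a piece lies in one of its bags, so these decompositions can be glued along the clique-sums.

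If a path of $G$ has its ends in $Q$ and its interior outside $Q$, then its ends are adjacent in $Q$. So each node of $Q$ that has a proper $T$-ancestor in $Q$ is adjacent in $Q$ to the nearest one. Make that ancestor its parent. The remaining nodes of $Q$ are pairwise adjacent in $Q$, for the same reason. Make one of them, $\rho'$, the root and the parent of the others. This gives a spanning tree $T'$ of $Q$, and each chain of $T'$ is covered by two chains of $T$.

Form $Q^+$ from $Q_0$ as follows. Inside each disc, add the path $u_1\dots u_m$ and a hub adjacent to all the $u_j$. Then add a node $o$ adjacent to the hubs, and also to $\rho'$ if $\rho'$ is a node of $Q_0$ outside the vortices. Each edge at $o$ raises the Euler genus by at most two, so $Q^+$ has Euler genus at most $3k+2$.

Define a spanning tree of $Q^+$ rooted at $o$. The neighbours of $o$ are its children, and the boundary nodes are children of their hubs. Every other node of $Q_0$ keeps its parent in $T'$, which belongs to $Q_0$ by (ii) and (iv). A chain of this tree consists of added nodes, at most one boundary node, and a chain of $T'$.

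By Lemma 5.1, $Q^+$ has a tree decomposition whose bags are covered by $6k+7$ such chains. Delete the added nodes from the bags. Add $W(u)$ to every bag that contains a boundary node $u$, and add $Y$ to all bags.

For a vortex node $v$, the boundary nodes $u$ with $v\in W(u)$ form a path in $Q^+$. So the bags containing $v$ form a subtree, and we have a tree decomposition of $Q$. Each of its bags is covered by $(6k+7)(k+1)+k$ chains of $T'$. ■

The algorithm does not have to compute the structure in Theorem 5.4, because Lemma 4.2 finds a decomposition directly.

## 6. Hard classes of networks

In this section we work with $\Gamma$, so $g^*=g$. The *least-core value* $\lambda$ is the maximum, over efficient $x$, of the least excess of a coalition other than $\emptyset$ and $N$. It is attained at the nucleolus.

**Lemma 6.1.** *Suppose that $n\ge2$ and that the supplier has a single child $\rho$ in $T$. Then $\lambda=\min_{v\ne\rho}\nu_v$. For $\alpha\ge0$, we have $\lambda\ge\alpha$ if and only if some $y$ with $y_\rho=0$ satisfies $f(r,A;y)\ge\alpha$ for all pairs other than $(\rho,\emptyset)$.*

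*Proof.* For $K=\{\rho\}$, all coalitions except $\emptyset$ and $N$ are $K$-free. Lemma 2.4 gives the second assertion, and together with Lemma 3.1 it gives $\lambda=\varepsilon^*$. Also $\nu_v=f(v,\emptyset;\nu)\ge\lambda$ for $v\ne\rho$.

By Lemma 3.1, some $v\ne\rho$ has $\nu_v=z_v(\lambda)$. Choose one with $D_v$ minimal, and let $A$ attain the maximum defining $z_v(\lambda)$. As in the proof of that lemma, $\nu$ and $z(\lambda)$ agree on $A$. By minimality $A=\emptyset$, so $\nu_v=\lambda$. ■

Both reductions start from the rectilinear Steiner tree problem, which is strongly NP-complete (Garey and Johnson [1977]). We are given a set $X$ of terminals in the grid graph on $\{0,\dots,L-1\}^2$, and an integer $s$ with $1\le s\le L^2$. The question is whether some connected set of at most $s$ nodes contains $X$. After a translation, we may assume that there is a terminal $q_0=(0,j_0)$.

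Give weight $\omega=s$ to the terminals and $\omega=-1$ to the other nodes. Let $\omega^*\ge1$ be the largest weight of a connected set containing $q_0$. The answer is yes exactly when $\omega^*\ge(s+1)|X|-s$. So for a polynomially bounded integer $b\ge0$, it is NP-hard to decide whether $\omega^*\ge b$, and likewise whether $\omega^*>b$.

### 6.1. Apex networks

**Theorem 6.2.** *Let $\mathscr H$ be a minor-closed class of graphs, and consider the MCST games whose link graphs belong to $\mathscr H$.*

*(i) If $\mathscr H$ omits some apex graph, the nucleolus can be computed and core membership can be tested in strongly polynomial time.*

*(ii) Otherwise, computing the nucleolus is NP-hard and testing core membership is coNP-hard.*

*Both statements also hold for the monotonic covers.*

*Proof.* Part (i) follows from Proposition 5.5 and Theorem 4.4.

For (ii), the customers are the grid nodes, $1+\omega_a$ pendant nodes attached to each grid node $a$, and a hub $\rho$. Edges at $\rho$ and pendant edges cost $0$. Grid edges cost $2$, and $c_{0q_0}=2+b$. All other pairs cost $n+b+2$. Deleting $\rho$ makes the link graph planar.

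Let $T$ be the star with centre $\rho$. For $y_\rho=0$, the values of $f$ are $y_v$ for $v\ne\rho$, and $c(A)-y(A)$ for $A\subseteq N\setminus\{\rho\}$. By Lemma 6.1, $\lambda\ge1$ if and only if $c(A)\ge|A|+1$ for all nonempty such $A$.

This inequality holds if an optimal tree for $A$ uses an edge of cost $n+b+2$. Otherwise the grid nodes in $A$ form a connected set $U$ containing $q_0$, and

$$c(A)=2|U|+b,\qquad |A|\le2|U|+\omega(U).$$

Conversely, any such $U$ together with all its pendant nodes has cost at most $2|U|+b$ and exactly $2|U|+\omega(U)$ members. Hence $\lambda\ge1$ if and only if $\omega^*<b$. By Lemma 6.1, $\lambda$ can be read from the nucleolus. In the same way, the vector with $y_\rho=0$ and all other $y_v=1$ is in the core if and only if $\omega^*\le b$.

Finally, add a large constant to every edge cost. This preserves the link graph and adds an additive game to $c$, so it only translates the core and the nucleolus. It also makes $c$ monotone, so that $\bar\Gamma=\Gamma$. ■

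### 6.2. The Euclidean plane

In a *Euclidean* MCST game the nodes are rational points of the plane, not necessarily distinct, and costs are distances. Optimal trees are then drawn without crossings. However, the optimal tree of a coalition may cross $T$. We use such crossings to let a long branching subtree play the part of the hub.

**Theorem 6.3.** *For Euclidean MCST games in the plane, testing core membership is coNP-hard. Computing the nucleolus is NP-hard, even to within $n^{-4}$ in each coordinate, and even if all points are distinct.*

*Proof.* Put

$$M=8\Bigl(1+b+\sum_a|\omega_a|\Bigr),\qquad\varepsilon=1/M,\qquad\beta=b\varepsilon.$$

Then $\beta\le\frac18$ and $\varepsilon\sum_a|\omega_a|\le\frac18-\varepsilon$.

*The points.* The supplier is at $(-3-\beta,4j_0)$. A path descends from it in unit steps to the corner $(-3-\beta,-4)$. It continues to $(-2,-4)$, and then in unit steps to $(5(L-1),-4)$. From each point $(5i,-4)$, $0\le i<L$, a vertical path rises to $(5i,4(L-1))$ in steps of lengths $\frac74,\frac12,\frac74$, repeated periodically. It passes through the points $o_{ij}=(5i,4j)$. The customers on all these paths form the *backbone*. Let $\rho$ be the neighbour of the supplier.

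At each $o=o_{ij}$, $0\le i,j<L$, attach two *clusters* by edges of length one:

- $W_{ij}$ is the single point $o+(-1,0)$;
- $E_{ij}$ consists of $o+(1,0)$, its child $o+(2,0)$, and the two children $o+(2,\pm1)$ of the latter, which we call *tips*.

The points $o+(\pm1,0)$ are the *entries* of the clusters. This defines a tree $T$, all of whose edges have rational length at most $\frac74$. The coordinates give the following two facts.

(a) Two points that are not adjacent in $T$ are at distance at least $2$, with two kinds of exception: an entry and a tip of one cluster, and the two neighbours of the corner. In all cases, their distance exceeds the length of every edge on the tree path between them by at least $\frac14$. In particular, $T$ is a minimum cost spanning tree.

(b) The pairs $\{W_{ij},E_{ij}\}$, $\{E_{ij},W_{i+1,j}\}$ and $\{E_{ij},E_{i,j+1}\}$ are at distance exactly $2$. All other pairs of clusters are at distance at least $3$. The supplier is at distance $2+\beta$ from $q=W_{0j_0}$, and at least $3$ from every other cluster.

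Let $Q$ be the graph on the clusters formed by the pairs at distance $2$. Give $E_{ij}$ the weight of the grid node $(i,j)$, and give $W_{ij}$ weight $0$. The graph $Q$ is the grid with its horizontal edges subdivided and with pendant nodes added on the left. So the largest weight of a connected set of $Q$ containing $q$ is $\omega^*$.

For each cluster $a$, put $m_a=2M+\omega_a$. Replace its entry by a path of coincident customers, with the rest of the cluster hanging from the last of them. Choose their number so that the cluster without its tips becomes a path $a_1,\dots,a_{m_a}$, called its *stem*. In a cluster $E_{ij}$, the last stem node is the point $o+(2,0)$. The tree remains optimal, and $M\le n$.

*An upper bound on $\lambda$.* Let $y_\rho=0$, and suppose that $f\ge\alpha$ on all pairs other than $(\rho,\emptyset)$.

For $2\le j<m_a$ we have $g(a_j,\{a_{j+1}\})=0$, because $a_{j+1}$ can be joined to $a_{j-1}$ instead of $a_j$. Also $g(a_1,\{a_2\})\le1$, because $a_2$ can be joined to $o$. Together with $y_{a_{m_a}}\ge\alpha$, this gives $y_{a_1}\ge m_a\alpha-1$.

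Take a connected set $U$ of $Q$ that contains $q$ and has weight $\omega^*$. Put $A=\{a_1:a\in U\}$ and $\mu=\sum_{a\in U}m_a\le n$. By (b), $m(\rho,A)\le2|U|+\beta$, while $t(A)=|U|$. Therefore

$$f(\rho,A;y)\le2|U|+\beta-\sum_{a\in U}(y_{a_1}+1)\le(\varepsilon-\alpha)\mu+\varepsilon(b-\omega^*).\tag{4}$$

If $\omega^*\ge b$, this forces $\alpha\le\varepsilon\mu/(\mu+1)$. By Lemma 6.1, $\lambda\le\varepsilon-\varepsilon/(n+1)$ in that case.

*A lower bound on $\lambda$.* Define $y^*$ by $y^*_\rho=0$, by $y^*_v=\frac18$ on the rest of the backbone, by $y^*_v=\varepsilon$ on the tips, and by

$$y^*_{a_1}=m_a\varepsilon-1,\qquad y^*_{a_j}=(m_a-j+1)\varepsilon\quad(j\ge2).$$

Given a pair $(r,A)$, direct an optimal tree of its shrunken network toward $0$. Let $\ell_v$ be the length of the edge leaving $v\in A$. This edge joins $D_v$ to a node outside $D_v\cup R(r,A)$, and $\ell_v\ge t_v$ because $T$ is optimal. Call $y^*_v+t_v-\ell_v$ the *gain* of $v$. By Lemma 2.1, $f(r,A;y^*)$ equals $y^*_r$ minus the total gain.

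If $v$ is a backbone node or a tip, then (a) gives $\ell_v\ge t_v+\frac14$, so its gain is at most $-\frac18$. We now distinguish cases according to $r$.

*Case 1: $r$ lies in a cluster $a$.* If $r$ is a tip, then $A=\emptyset$ and $f=\varepsilon$. Otherwise $A$ is a set of tips or a single stem node. For $r=a_j$ with $j\ge2$, the total gain is at most $(m_a-j)\varepsilon$. For $r=a_1$, the edge leaving a stem node $v\in A$ leaves the cluster, so $\ell_v\ge t_v+1$. The total gain is then at most $(m_a-1)\varepsilon-1$. In all these cases $f\ge\varepsilon$.

*Case 2: $r$ lies on the backbone and $r\ne\rho$.* The antichain $A$ has at most one stem node $v$ in each cluster $a$, and $y^*_v+t_v\le m_a\varepsilon$. The edge leaving $v$ leaves the cluster. It also avoids the point $o$ at which the cluster is attached, since $o\in R(r,A)$. By (a), $\ell_v\ge2$, and the gain of $v$ is at most

$$\omega_a\varepsilon-(\ell_v-2).\tag{5}$$

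The total gain is thus at most $\varepsilon\sum_a|\omega_a|\le\frac18-\varepsilon$, and $f\ge\varepsilon$.

*Case 3: $r=\rho$ and $A\ne\emptyset$.* The bound (5) still holds. If $A$ contains a backbone node or a tip, or if some $\ell_v\ge3$, the total gain is at most $\varepsilon\sum_a|\omega_a|-\frac18\le-\varepsilon$. Then $f\ge\varepsilon$.

Otherwise, by (b), the clusters that meet $A$ form a connected set of $Q$ containing $q$, and the edge to the supplier has length $2+\beta$. By (5), the total gain is at most $\varepsilon\omega^*-\beta$. Hence $f\ge\varepsilon(b-\omega^*)$.

*Conclusion.* If $\omega^*<b$, the three cases show that $\lambda\ge\varepsilon$. If $\omega^*\ge b$, we saw that $\lambda\le\varepsilon-1/(n(n+1))$. An error of $n^{-4}$ in each payment changes each tree coordinate by at most $n^{-3}$. By Lemma 6.1, such an approximation to the nucleolus decides which case holds.

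To make the points distinct, move each by at most $n^{-5}$. This changes every $c(S)$ by at most $2n^{-4}$, and hence $\lambda$ by at most $4n^{-4}$. By (a), the supplier still has a single neighbour in an optimal tree, so the same test applies.

Finally, return to the unperturbed points, where $y^*$ corresponds to a rational allocation. If $\omega^*\le b$, the three cases show that it is in the core. If $\omega^*>b$, then the first inequality in (4) gives $f(\rho,A;y^*)\le\varepsilon(b-\omega^*)<0$, so it is not. ■
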